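# OPTIMAL LARGE-SAMPLE EXCESS ERROR FOR PURE-DP WASSERSTEIN SELECTION ON EVERY HIERARCHICALLY SEPARATED TREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ sensitive records and $k$ public candidates in a metric space, private Wasserstein selection asks for a size-$m$ multiset of candidates that is close to the data in 1-Wasserstein distance. On a tree metric, a recent mechanism comes within $O(\mathrm{diam}\cdot r\log(ek/r)/(n\varepsilon))$ of the best multiset, where $r=\min\{k,m\}$. We determine how far this excess error can be reduced for a given candidate set. Our setting is pure $\varepsilon$-differential privacy with $\varepsilon\le1$, $n$ a multiple of $2m$, and no multiplicative slack on the optimum.

For every hierarchically separated tree $T$ with halving edge weights, and every $m$, the optimal excess error is $\Theta(\Lambda_m(T)/(n\varepsilon))$ once $n$ passes an explicit threshold depending on $T$, $m$ and $\varepsilon$. Here $\Lambda_m(T)$ is given by a concave program, and the constants are universal. Laplace noise with one budget per node attains this error, so splitting the budget along root-to-leaf paths is optimal up to a constant. For an arbitrary metric and $n\varepsilon\ge m$, we show that the optimal coefficient of $1/(n\varepsilon)$ is, up to logarithmic factors, the largest minimum spanning tree weight of at most $2m$ candidates. The mechanism for arbitrary metrics takes exponential time.

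## 1 INTRODUCTION

One way to produce synthetic data under differential privacy (DP) (Dwork et al., 2006) is to generate many candidates publicly and consult the sensitive data only to choose among them. Private Evolution (Lin et al., 2023) repeats such a step. The paper *Private Selection from Public Candidates with Wasserstein Guarantees* (Anonymous, 2027), which we call PSPC, isolates the step as an optimization problem: choose $m$ candidates, with repetition, whose empirical distribution is nearest to the data.

PSPC embeds the candidates in a tree and gives two mechanisms. Tree-EM samples from the exponential mechanism. Hierarchical tree projection divides the privacy budget among the levels, releases noisy subtree masses, and fits a multiset to them. PSPC proves no lower bounds, and it names the spending of privacy across levels as a limitation.

There are good reasons to expect that this spending can be avoided. Basic composition is often wasteful. The output is only a multiset, so the mechanism need not estimate any count. The available guarantees also have different forms, and PSPC's experiments favor different mechanisms on different inputs.

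We show that, for large samples, budget splitting is optimal on every tree, provided that budgets are assigned to nodes instead of levels. All our lower bounds concern excess over the exact optimum, with $\varepsilon\le 1$ and $n$ a multiple of $2m$. Our contributions are the following.

- We determine the optimal large-sample excess error on every tree of the kind PSPC uses, for every $m$, up to a universal constant (Theorem 2). The lower bound applies to all pure-DP mechanisms and is our main result.
- We deduce that, for large samples, an intermediate bound in PSPC's appendix is optimal on every tree whose degrees depend only on the level (Corollary 3). In particular, the fixed-tree rate stated for tree projection is optimal in the worst case for all $k$ and $m$.
- We exhibit a tree on which tree-EM loses a factor $\Omega(m/\log^2m)$ for large samples, and a tree on which the levelwise bound loses a factor $\Omega(\log m)$.
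- For every finite metric and $n\varepsilon\ge m$, we determine the optimal excess error up to logarithmic factors, with no embedding distortion (Theorem 1). For a well-spread pool in $[0,1]^p$ with $p$ fixed, the factor $m$ improves to $m^{1-1/p}$. This mechanism is not efficient.

## 2 PRELIMINARIES

**Notation.** We follow PSPC. The candidate set $C$ has $k\ge2$ points and metric $d$. A dataset $D$ has $n$ records, and neighboring datasets differ by one replacement. Moving each record to its nearest candidate gives the distribution $h_D$. The set $\mathcal A_m$ consists of the vectors $a\in\mathbb Z_{\ge0}^C$ with sum $m$, and $q_a=a/m$.

For $z\in\mathbb R^C$ with sum zero, let $\|z\|$ be the maximum of $\langle\psi,z\rangle$ over 1-Lipschitz $\psi$. By duality, $W_{1,d}(\mu,\nu)=\|\mu-\nu\|$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Problem statement.** The excess error of a mechanism $M$ is
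$$\mathrm{Err}(M)=\sup_D\Big(\mathbb E\,W_{1,d}(h_D,q_{M(D)})-\min_{a\in\mathcal A_m}W_{1,d}(h_D,q_a)\Big).$$
We write $\mathrm{Err}^*$ for its infimum over $\varepsilon$-DP mechanisms, which may be tailored to $(C,d)$, $m$, $n$ and $\varepsilon$. Our hard datasets lie in $C$, so no error comes from poor coverage by the candidates.

**Tree metric.** A *tree* always means a hierarchically separated tree as in PSPC. Its leaves are the candidates and all lie at depth $L$. Edges entering level $\ell$ have weight $w_\ell$, with $w_{\ell+1}=w_\ell/2$. We delete trivial top levels, so the root has at least two children.

Let $V$ be the set of nonroot nodes, $w_v$ the weight above $v$, and $K_\ell$ the number of nodes at level $\ell$. We write $c\in v$ if the leaf $c$ is at or below $v$, and $z(v)=\sum_{c\in v}z_c$. Then (Le et al., 2019)
$$\|z\|=\sum_{v\in V}w_v|z(v)|.$$

Equation (21) of PSPC bounds the excess error of tree projection by
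$$\frac4{n\varepsilon}\Big(\sum_{\ell=1}^L\sqrt{w_\ell R_\ell\log(eK_\ell/R_\ell)}\Big)^2,\qquad R_\ell=\min\{K_\ell,2m\}.\tag{1}$$
PSPC's Theorem 2 relaxes this to $O(w_1r\log(ek/r)/(n\varepsilon))$, with $r=\min\{k,m\}$.

**Related work.** Unequal budgets across levels appear in Cormode et al. (2012) and, for Wasserstein error, in He et al. (2023). Ghazi et al. (2023a) obtain tight additive error for sparse earth mover aggregation in the plane. Their output need not be sparse or equally weighted. Feldman et al. (2024) estimate densities on trees instance-optimally, up to polylogarithmic factors. Boedihardjo et al. (2022) release private measures by ordering a net along a short tour, a step we borrow in Theorem 1. Gupta et al. (2010) study private $k$-median, where centers have no prescribed masses. McMillan et al. (2026) use clustering for selection in Private Evolution.

The closest lower bounds concern numerical counts. Ghazi et al. (2023b) use a randomized decoder that descends a tree. Bairaktari et al. (2026) and Harrison & Leeman (2026) use tree decoders to settle pure-DP continual counting, the latter with a telescoping potential. These two proofs work on complete trees and apply group privacy to several changes at once.

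Our Lemma 5 also combines a random descent with a potential. It moves a single record, which lets it handle irregular trees with a different tolerance at each node. Selection also needs new reductions, because it reveals no numerical counts. Proposition 7 uses a correlation argument in the style of fingerprinting (Steinke & Ullman, 2017). Lemma 8 is a tree case of the majorizing measure lower bound of Fernique and Talagrand (see Talagrand, 2014).

## 3 TWO CHARACTERIZATIONS OF THE PRIVACY TERM

We first give an approximate answer for every metric, and then a sharp answer for trees.

### 3.1 Arbitrary metrics

Let $\mathrm{MST}(S)$ be the weight of a minimum spanning tree of $S$, and set
$$\tau_m=\max\{\mathrm{MST}(S):S\subseteq C,\ |S|\le2m\}.$$

**Mechanism.** We apply PSPC's two approaches in sequence. First we release a noisy histogram on a net of $m$ candidates. Then we run the exponential mechanism with the coarse part of the data replaced by that release. The score now depends on each record only through its displacement from the net. Its sensitivity is therefore governed by the net radius, which is at most $\tau_m/m$.

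**Hard instances.** We match up well-chosen candidates and give each endpoint about half the mass of one output point. The mechanism must then guess the heavier endpoint of every pair.

**Theorem 1 (Every metric).** *For every $(C,d)$, $m$, $n$ and $\varepsilon>0$,*
$$\mathrm{Err}^*\lesssim\frac{\tau_m}{n\varepsilon}\Big(\log^{3/2}(2m)+\log(2+k/m)\Big).$$
*If $\varepsilon\le1$ and $n$ is a multiple of $2m$, then*
$$\mathrm{Err}^*\ge\frac{\tau_m}{60}\min\Big\{\frac1{n\varepsilon},\frac1m\Big\}.$$

The proof is in Appendix A. For $C\subset[0,1]^p$ with the Euclidean metric, $\tau_m=O_p(m^{1-1/p})$ (Few, 1955). This is tight whenever $C$ contains $2m$ points at mutual distance $\Omega(m^{-1/p})$.

### 3.2 Trees

Let $\varphi(t)=t\log(e/t)$ on $[0,1]$, with $\varphi(0)=0$, and let $\varphi(t)=1$ for $t\ge1$. This function is concave, nondecreasing, and differentiable on $(0,\infty)$. Define
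$$\Lambda_m(T)=\Big(\max_{\mu,\nu}\ \sum_{v\in V}\sqrt{w_v\,\mu(v)\,\varphi(m\nu(v))}\Big)^2,\tag{2}$$
where $\mu$ and $\nu$ range over probability measures on $C$. The sum is jointly concave and uses only public information. The measure $\nu$ describes where output points may go. The measure $\mu$ gives the Lagrange multipliers of the privacy constraints, one for each leaf.

**Mechanism.** Let $(\mu,\nu^*)$ attain the maximum, and set
$$\varepsilon_v=\frac{\varepsilon}{2\sqrt{\Lambda_m(T)}}\sqrt{\frac{w_v\,\varphi(m\nu^*(v))}{\mu(v)}}.\tag{3}$$
*Nodewise tree projection* releases $y_v=h_D(v)+\mathrm{Lap}(1/(n\varepsilon_v))$, independently for each $v\in V$. It returns a minimizer of $\sum_vw_v|y_v-a(v)/m|$ over $\mathcal A_m$. Only the budgets differ from PSPC's algorithm, so once they are known its dynamic program applies unchanged.

**Hard instances.** We perturb histograms for which many multisets are optimal or nearly so, which makes the perturbation decide the optimum. Two constructions are needed.

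For nodes with $m\nu^*(v)\ge1$, we use half-integral masses. A good output must then compare sibling subtrees correctly. A constant number of shifted runs turns these comparisons into estimates. We show that the reciprocal accuracies of such estimates sum to $O(\varepsilon)$ along an average path.

For nodes with $m\nu^*(v)<1$, we form groups of siblings that each deserve one output point, and perturb each group by a Gaussian process. Output points can migrate between groups, even across levels. A water-filling construction balances the groups so that a private mechanism gains nothing in expectation by moving them.

To state the sample size, let $\Pi$ be the largest product of out-degrees along a root-to-leaf path, and put $H=2^L\Pi$.

**Theorem 2 (Every tree).** *For every tree $T$ and all $m$, $n$ and $\varepsilon>0$, nodewise tree projection is $\varepsilon$-DP and has excess error at most $8\Lambda_m(T)/(n\varepsilon)$. If $\varepsilon\le1$, $n$ is a multiple of $2m$, and $n\varepsilon\ge4mH^8$, then*
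$$\mathrm{Err}^*\gtrsim\frac{\Lambda_m(T)}{n\varepsilon}.$$

The two bounds are proved in Appendices B and C. Call a tree *level-regular* if all nodes at the same level have the same out-degree. Such a tree has $H=2^Lk$.

**Corollary 3 (Optimality of levelwise splitting).** *On a level-regular tree, with $r_\ell=\min\{K_\ell,m\}$,*
$$\Lambda_m(T)=\Big(\sum_{\ell=1}^L\sqrt{w_\ell r_\ell\log(eK_\ell/r_\ell)}\Big)^2.$$
*Under the lower-bound conditions of Theorem 2, the bound (1) is therefore within a universal constant of $\mathrm{Err}^*$.*

*Proof.* The automorphisms of $T$ act transitively on the leaves. By concavity, uniform $\mu$ and $\nu$ attain (2), which gives the formula. Since $\varphi(2t)\le2\varphi(t)$, the bound (1) is at most $8\Lambda_m(T)/(n\varepsilon)$. ∎

## 4 EXAMPLES

Table 1 compares the guarantees on three trees with $w_1=1$. Appendix D gives the constructions and calculations.

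| Tree | PSPC's stated bound | Levelwise bound (1) | Optimum |
|---|---|---|---|
| Star, any $k$ and $m$ | $r\log(ek/r)$ | $r\log(ek/r)$ | $r\log(ek/r)$ |
| Complete binary, $k=2m$ | $m$ | $\log^2m$ | $\log^2m$ |
| Uneven branching, $k=m$ | $m$ | $\log^2m$ | $\log m$ |

*Table 1: Coefficient of $1/(n\varepsilon)$, up to constants. The last column assumes the conditions of Theorem 2.*

**The star.** No guarantee that depends only on the diameter, $k$ and $m$ can improve PSPC's coefficient by more than a constant.

**The binary tree.** Each of the $L$ levels, taken alone with the whole budget, would cost $\Theta(1/(n\varepsilon))$. Together they cost $\Theta(L^2/(n\varepsilon))$, so the full price of basic composition is necessary. Tree-EM has actual excess error $\Omega(m/(n\varepsilon))$ on this tree for large $n$.

**Uneven branching.** Different parts of this tree branch at different depths. Nodewise budgets can concentrate on the relevant depth in each part, which saves a logarithmic factor over (1).

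## 5 EXTENSIONS AND DISCUSSION

**The logarithms in Theorem 1.** On a star with $k\ge 2m$, the ratio $\Lambda_m/\tau_m$ has order $\log(ek/m)$. On the binary tree it has order $\log m$. Hence $\tau_m$ alone cannot determine the error up to a constant.

**Approximate privacy.** On the binary tree, the vector of node masses has $\ell_2$-sensitivity $\sqrt{2L}/n$. Gaussian noise followed by projection gives $(\varepsilon,\delta)$-DP with error $O(L^{3/2}\sqrt{\log(1/\delta)}/(n\varepsilon))$. So Theorem 2 does not extend to fixed $\delta>0$.

**Limitations and scope.** Our lower bounds match PSPC's fixed-tree guarantees. They do not constrain the additive term in a guarantee that multiplies the optimum by a factor above one, such as PSPC's bounds after random embedding.

The threshold in Theorem 2 is large. It is polynomial in $m$, $k$, $2^L$ and $1/\varepsilon$ on level-regular trees, and can be superpolynomial on others. Below it, our only lower bound is that of Theorem 1. The universal constant in the tree lower bound is very small, and we have not optimized it.

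## 6 CONCLUSION

For large samples and pure DP, one concave program determines the excess error of Wasserstein selection on any hierarchically separated tree, up to a constant. PSPC's tree projection is optimal on level-regular trees, and nodewise budgets make it optimal on all trees. Two questions remain: the sharp error on trees for small samples, and a constant-factor characterization for arbitrary metrics.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked.

## A PROOF OF THEOREM 1

In Appendices A, C and D we count mass in records. Put $x=nh_D$, $N=n/m$ and $\tau=\tau_m$. The *cost* of $a$ is $\|x-Na\|$, and its *excess* is its cost minus the least cost. By shuffling the records first, we may assume that a mechanism on $C^n$ depends only on $x$.

**Upper bound.** Let $Y$ consist of the first $\min\{k,m\}$ points of a farthest-first traversal, and let $\rho$ be its covering radius. If $k>m$, the first $m+1$ points are at mutual distance at least $\rho$, so $m\rho\le\tau$. Otherwise $\rho=0$. Shortcutting a spanning tree orders $Y$ along a path of length at most $2\tau$.

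Let $\bar x$ be obtained by moving each record to its nearest point of $Y$. Release the prefix sums of $\bar x$ along the path by the binary tree mechanism (Dwork et al., 2010), with budget $\varepsilon/2$. Each error is a sum of $O(\log 2m)$ independent Laplace variables of scale $O(\log(2m)/\varepsilon)$. Set the last prefix sum to $n$, and let $\tilde x$ be the signed measure with these prefix sums. Routing each prefix error over its path edge gives
$$\mathbb E\|\tilde x-\bar x\|\lesssim\tau\log^{3/2}(2m)/\varepsilon.$$

Now give $a$ the score $\|\tilde x+(x-\bar x)-Na\|$. For fixed $\tilde x$, its sensitivity is at most $2\rho$. The exponential mechanism (McSherry & Talwar, 2007) with budget $\varepsilon/2$ has expected score within $8\rho\log|\mathcal A_m|/\varepsilon$ of the minimum. If $\rho=0$, we minimize exactly.

The composition is $\varepsilon$-DP. Every score is within $\|\tilde x-\bar x\|$ of the corresponding cost, and $\log|\mathcal A_m|\le m\log(e(k+m)/m)$. The upper bound follows.

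**A heavy matching.** Let $S$ attain $\tau$, and let $O$ be a uniformly random subset of $S$ of even size. Join points of $S$ at distance at most $s$, and let $\kappa(s)$ be the number of components. Then $\tau=\int_0^\infty(\kappa(s)-1)\,ds$.

If $\kappa(s)\ge2$, each component meets $O$ in an odd number of points with probability $1/2$. Any perfect matching of $O$ has an edge leaving each such component. So a minimum perfect matching has, in expectation, at least $\kappa(s)/4$ edges longer than $s$. Integrating over $s$, some $O$ has a minimum perfect matching $\{c_i,c_i'\}_{i\le j}$ of weight $W=\sum_id_i\ge\tau/4$. Here $d_i=d(c_i,c_i')$ and $j\le m$.

**Lower bound.** Let $f$ put mass $1/2$ on each point of $O$, and a further $m-j$ on any one candidate. For every $a$, an integral optimal transport from $2f$ to $2a$ is a multigraph whose odd-degree vertices are exactly $O$. It contains edge-disjoint paths pairing up $O$, so $\|f-a\|\ge W/2$. Fix a 1-Lipschitz $\psi_a$ with $\langle\psi_a,f-a\rangle\ge W/2$, and put $\Delta_i(a)=\psi_a(c_i)-\psi_a(c_i')$.

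Let $t=\min\{\lfloor1/\varepsilon\rfloor,N/2\}$. For $\sigma\in\{\pm1\}^j$, consider the dataset
$$x^\sigma=Nf+t\sum_i\sigma_i(\delta_{c_i}-\delta_{c_i'}).$$
Choosing the heavier endpoints, together with the $m-j$ extra points, costs at most $(N/2-t)W$. Testing against $\psi_a$ shows that the excess of $a$ is at least
$$t\sum_i\big(d_i+\sigma_i\Delta_i(a)\big).$$
Each summand is nonnegative.

We finish by Assouad's argument. Flipping $\sigma_i$ replaces $2t$ records, so it changes output probabilities by a factor at most $e^2$. For a fixed output, the two versions of the $i$th summand add up to $2d_i$. Its mean under uniform $\sigma$ is therefore at least $e^{-2}d_i$. The mean excess is at least $e^{-2}t\tau/4\ge\tau\min\{1/\varepsilon,N\}/60$. ∎

## B DETAILS ON NODEWISE TREE PROJECTION

Write $S=\sqrt{\Lambda_m(T)}$ and $\varphi_v=\varphi(m\nu^*(v))$.

**The budgets.** Both maximizers have full support. Indeed, suppose $\mu(c)\nu^*(c)=0$, and mix a fraction $t$ of $\delta_c$ into both. Every term of (2) keeps at least a fraction $1-t$ of its value. The term of the leaf $c$ rises from zero to at least $t\sqrt{w_L\log(e/t)}$. For small $t$ the sum increases, a contradiction.

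Stationarity in $\mu$ says that $\sum_{v\ni c}\sqrt{w_v\varphi_v/\mu(v)}$ does not depend on $c$. Averaging over $c\sim\mu$ shows that it equals $S$. Hence $\sum_{v\ni c}\varepsilon_v=\varepsilon/2$ for every leaf $c$.

The concave function $\nu\mapsto\sum_v\sqrt{w_v\mu(v)/\varphi_v}\,\varphi(m\nu(v))$ has, at $\nu^*$, twice the $\nu$-gradient of the sum in (2). It is therefore also maximized at $\nu^*$, where it equals $S$. So for every probability measure $\nu$,
$$\sum_v\frac{w_v\varphi(m\nu(v))}{\varepsilon_v}\le\frac{2\Lambda_m(T)}{\varepsilon}.\tag{4}$$

**Privacy.** A replacement changes masses by at most $1/n$ along two root-to-leaf paths. The privacy loss is at most $\varepsilon/2+\varepsilon/2$.

**Utility.** Let $Z_v=y_v-h_D(v)$, let $\hat a$ be the output, and let $a^*$ be optimal. We use PSPC's comparison argument. Nodes with $\hat a(v)=a^*(v)=0$ contribute equally for the two multisets, both to the true objective and to the noisy one. So the excess error is at most
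$$2\sum_vw_v|Z_v|\,\mathbf 1\{\hat a(v)+a^*(v)>0\}.$$

Put $\nu=(\mathbb Eq_{\hat a}+q_{a^*})/2$. The event at $v$ has probability at most $\min\{1,2m\nu(v)\}$. An exponential variable of mean $b$, integrated over any event of probability $p$, gives at most $b\varphi(p)$. By (4), the expected excess error is at most
$$\frac2n\sum_v\frac{w_v\varphi(2m\nu(v))}{\varepsilon_v}\le\frac{8\Lambda_m(T)}{n\varepsilon}.\qquad∎$$

## C PROOF OF THE TREE LOWER BOUND

### C.1 Real-valued inputs

Scale so that $w_1=1$. Fix an $\varepsilon$-DP mechanism $M$ and put $\mathcal E=n\,\mathrm{Err}(M)$. We must show $\Lambda_m(T)\lesssim\varepsilon\mathcal E$.

A descent through uniformly random children reaches each leaf with probability at least $1/\Pi$, so $k\le\Pi$. It follows that $H\ge2k\ge4$, $|V|\le H$ and $w_L\ge2k/H$.

For $B\subseteq C$, let $V_B$ be the set of nonroot nodes that meet $B$. We have
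$$1\le\tau\le60\varepsilon\mathcal E,\qquad\sum_{v\in V_B}w_v\le\tau\quad\text{if }|B|\le m.\tag{5}$$
The bound on $\tau$ in terms of $\mathcal E$ is Theorem 1. For the last inequality, add at most one leaf so that $B$ meets two children of the root. Any spanning tree of the resulting set crosses the edge above every $v\in V_B$.

**Lemma 4 (Extension).** *There is a mechanism $\widetilde M$, defined on all $x\in\mathbb R^C$ with sum $n$, with two properties. Adding $\delta_c-\delta_{c'}$ to $x$ changes each output probability by a factor at most $e^{2\varepsilon}$. If $x\ge0$, the expected excess is at most $241\mathcal E$.*

*Proof.* Order the leaves depth-first and round the prefix sums of $x$ down. This commutes with adding $\delta_c-\delta_{c'}$, preserves nonnegativity, and changes each $x(v)$ by less than one. Take the positive part, keep the first $n$ records, and run $M$.

A unit shift inserts at most one record into the positive part and deletes at most one. It therefore replaces at most two of the retained records.

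When two multisets are compared, only nodes used by one of them matter. By (5), rounding changes the difference of their costs by at most $4\tau\le240\mathcal E$. ∎

Our perturbations $\xi$ are indexed by nodes. We use the inner product $\langle\xi,\xi'\rangle_w=\sum_vw_v\xi_v\xi'_v$. We identify a vector $z$ on the leaves with $(z(v))_v$, so that $\delta_c$ becomes the indicator $\mathbf 1_c$ of the path to $c$.

Put $R=\sqrt{H\langle\xi,\xi\rangle_w}$. By Cauchy–Schwarz, $\sum_vw_v|z_v|\le R$ whenever $z$ is $\xi$ or an orthogonal projection of $\xi$. Call $\xi$ *small* if $R\le N/(2H^3)$.

Suppose that $\mathbb ER^2\le H^4/\varepsilon^2$ and that a random variable $Z$ satisfies $|Z|\le H(R+H^2/\varepsilon)$. Then
$$\mathbb E\big[|Z|\mathbf 1\{\xi\text{ not small}\}\big]\le\frac{2H^3}{N}\mathbb E\big[|Z|R\big]\le\frac{4H^8}{N\varepsilon^2}\le\frac1\varepsilon\le60\mathcal E.$$
Suppose also that, whenever $\xi$ is small, the input to $\widetilde M$ is nonnegative and $Z$ is at most the excess of its output. Then
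$$\mathbb EZ\le301\mathcal E.\tag{6}$$

### C.2 Reciprocal accuracies add along paths

Fix $B\subseteq C$, a probability measure $\mu$ with support $B$, and $\lambda>0$. Work in the subtree $V_B$, and put $\beta_v=\sqrt{\lambda w_v/\mu(v)}$.

Let $\mathcal G$ be a family of disjoint sibling pairs $e=(u,u')$ with $\mu(u)\ge\mu(u')$. Write $\mu_e=\mu(u')$ and $\beta_e=\beta_{u'}$. Assume that $\beta_e\le1$ and that the parent of each pair misses some leaf of $B$.

**Lemma 5 (Random descent).** *For $e=(u,u')\in\mathcal G$, let $Q_e:\mathbb R^{V_B}\to\mathbb R$ be measurable. Suppose that for all $\xi$ and $c\in B$,*
$$Q_e(\xi+\mathbf 1_c)-Q_e(\xi)\in\begin{cases}[1,2]&c\in u,\\ [-2,-1]&c\in u',\\ \{0\}&\text{otherwise}.\end{cases}\tag{7}$$
*Let $\xi$ have a density $p$ with $p(\cdot+\mathbf 1_c-\mathbf 1_{c'})\le e^{\varepsilon'}p(\cdot)$ for all $c,c'\in B$. Then for $0<\kappa\le1/4$,*
$$\sum_{e\in\mathcal G}\mu_e\beta_e\Big(\mathbb P\big(\beta_e|Q_e(\xi)|\le1\big)-9\kappa\Big)\le\frac{4\varepsilon'}{\kappa^2}.$$

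*Proof.* We build a descent that favors the child indicated by $Q_e$. This preference alone could lead it into subtrees where few of the $|Q_e|$ are small. We therefore also steer it by a potential.

**The potential.** Let $\gamma_e=\min\{1,(2-\beta_e|Q_e|)_+\}$, and define
$$\Phi_v=\frac{\kappa^2}{4\mu(v)}\sum_{e\text{ strictly below }v}\mu_e\beta_e(\gamma_e-9\kappa).$$
Adding $\mathbf 1_c$ affects at most one pair per level, and changes its $\gamma_e$ by at most $2\beta_e$. We have $\mu_e\beta_e^2=\lambda w_{u'}$, and the level weights below $v$ sum to less than $w_v$. So $\Phi_v$ changes by at most $\kappa^2\beta_v^2/2$, and only if $c\in v$. Since $\beta_u\le\beta_e$, the quantity $\eta_e=(\Phi_u-\Phi_{u'})/\beta_e$ changes by at most $\kappa^2\beta_e/2$.

**The descent.** Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and put
$$F_e=\operatorname{clip}\big(\eta_e+\kappa\operatorname{clip}(\beta_eQ_e/4)\big).$$
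From $v$, step to an unpaired child $u$ with probability $\theta_u=\mu(u)/\mu(v)$. For a pair $e=(u,u')$ of children, use
$$\theta_u=\frac{\mu(u)+\kappa\mu_eF_e}{\mu(v)},\qquad\theta_{u'}=\frac{\mu(u')-\kappa\mu_eF_e}{\mu(v)}.$$
Let $\pi^v_c(\xi)$ be the probability of reaching $c$ from $v$. We claim that for every $\xi$,
$$U_v(\xi):=\sum_{c\in B\cap v}\pi^v_c(\xi)\log\frac{\pi^v_c(\xi+\mathbf 1_c)}{\pi^v_c(\xi)}\ \ge\ \Phi_v(\xi).\tag{8}$$

**Induction.** At a leaf, both sides vanish. At an internal node, the induction hypothesis gives
$$U_v\ge\sum_{u\text{ child of }v}\theta_u\min_{c\in B\cap u}\log\frac{\theta_u(\xi+\mathbf 1_c)}{\theta_u(\xi)}+\sum_{u\text{ child of }v}\theta_u\Phi_u.\tag{9}$$

Fix a pair $e=(u,u')$ of children. Let $I$ indicate that $\beta_e|Q_e|\le2$ and $|\eta_e|\le1/2$. For $c\in u$, adding $\mathbf 1_c$ raises $F_e$ by at least $\kappa\beta_eI/4-\kappa^2\beta_e/2$. To see this, change $Q_e$ first and $\eta_e$ second. The first change never lowers $F_e$, and if $I=1$ neither truncation is active during it. For $c\in u'$, the same bound holds for $-F_e$.

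Any two values $\theta,\theta^+$ of one transition probability have ratio in $[1/2,2]$, and $\theta\log(\theta^+/\theta)\ge(\theta/\theta^+)(\theta^+-\theta)$. So the pair contributes at least
$$\frac{\kappa\mu_e\beta_e}{\mu(v)}\Big(\frac{\kappa I}4-2\kappa^2\Big)$$
to the first sum in (9). Unpaired children contribute zero. The second sum equals
$$\sum_u\frac{\mu(u)}{\mu(v)}\Phi_u+\sum_e\frac{\kappa\mu_e\beta_e}{\mu(v)}F_e\eta_e,$$
where $e$ ranges over the pairs of children of $v$.

If $F_e\eta_e<0$, then $|F_e|\le\kappa-|\eta_e|$. Hence $F_e\eta_e\ge-\kappa^2/4$ always. If $|\eta_e|>1/2$, then $F_e\eta_e\ge1/8\ge\kappa/4$. In all cases,
$$\frac{\kappa I}4-2\kappa^2+F_e\eta_e\ge\frac\kappa4(\gamma_e-9\kappa).$$
Substituting in (9) proves (8).

**Using the density.** Suppose $v$ misses a leaf $c'\in B$. Then $\pi^v$ is invariant under shifts by $\mathbf 1_{c'}$. By (8) and Jensen's inequality,
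$$e^{\mathbb E\Phi_v}\le\sum_c\mathbb E\,\pi^v_c(\xi+\mathbf 1_c-\mathbf 1_{c'})\le e^{\varepsilon'}\sum_c\mathbb E\,\pi_c^v(\xi)=e^{\varepsilon'}.$$
The maximal such nodes partition $B$, and each pair lies strictly below one of them. Average $\mathbb E\Phi_v\le\varepsilon'$ over these nodes with weights $\mu(v)$, and use $\gamma_e\ge\mathbf 1\{\beta_e|Q_e|\le1\}$. ∎

### C.3 Subtrees with at most $m$ leaves

For nonempty $B\subseteq C$, let
$$S_B=\max_\mu\sum_{v\in V_B}\sqrt{w_v\mu(v)},$$
where $\mu$ ranges over probability measures on $B$. Allowing measures on $C$ gives the same value, since moving mass to a nearest leaf of $B$ decreases no term.

**Proposition 6.** *If $|B|\le m$, then $S_B^2\lesssim\varepsilon\mathcal E$.*

*Proof.* We fix universal constants in the following order. Let $p_0=2^{-105}$, $\kappa=p_0/18$ and $A=1600/(p_0\kappa^2)$. Step 5 chooses an integer $J$ from $A$ and $p_0$. Finally, let $K=2AJ$.

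Write $S=S_B$, and note that $S\le H$. By (5), we may assume $S^2\ge10^6K\tau$. Let $\mu$ attain $S$, and put
$$\beta_v=\frac{K\varepsilon}S\sqrt{\frac{w_v}{\mu(v)}},\qquad\omega_v=\frac{\sqrt{w_v\mu(v)}}S,\qquad s_v=\frac{w_v}{\beta_v}=\frac{S^2\omega_v}{K\varepsilon}.$$
As in Appendix B, $\mu$ has support $B$, and stationarity gives $\sum_{v\ni c}\beta_v=K\varepsilon$ for every $c\in B$. Also $\sum_v\omega_v=1$ and $\mu(v)\beta_v=K\varepsilon\omega_v$. From a nonroot node to a child, $\omega$ and $s$ shrink by a factor at least $\sqrt2$.

**Step 1: choosing pairs.** At each node, order its children in $V_B$ as $u_1,\dots,u_b$ by decreasing $\mu$. First children have total $\omega$-weight at most $1/\sqrt2+1/S$, so the others have weight at least $0.29$. The $u_i$ with $2\le i\le b/2+1$ carry at least half of this. From these, discard three kinds of node:

- those with $\omega_{u_i}<\omega_{u_{i-1}}/20$, of total weight at most $1/20$;
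- children of the lowest common ancestor of $B$, of total weight at most $\sqrt\tau/S$ by Cauchy–Schwarz and (5);
- those with $\beta_v>1$, which satisfy $\omega_v<Kw_v/S^2$ and so have total weight at most $K\tau/S^2$.

Weight at least $0.09$ remains. Keep the better parity of $i$, and form the pairs $e=(u_{i-1},u_i)$. This gives a family $\mathcal G$ as in Section C.2. With $\omega_e=\omega_{u_i}$ and $s_e=s_{u_i}$, we have $\sum_e\omega_e\ge1/25$.

**Step 2: instances with many ties.** For $O\subseteq B$ of even size, let $f$ equal $1/2$ on $O$ and $1$ on $B\setminus O$. Add the remaining integer mass to one leaf of $B$, so that the total is $m$. Call a node *odd* if it contains an odd number of points of $O$, and *even* otherwise.

For $a\in\mathcal A_m$, put $\sigma=2(a-f)$. Then $\sigma(v)$ is an integer with the parity of $v$. Call $a$ and $\sigma$ *tight* if $|\sigma(v)|\le1$ for all $v$. On input $Nf$, all tight multisets have the same cost, and every other multiset costs at least $Nw_L$ more.

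Given $\xi\in\mathbb R^{V_B}$, let $z$ be its orthogonal projection onto the zero-sum vectors supported on $B$. A *call* on $(O,\xi)$ runs $\widetilde M$ on $Nf+z$. It replaces a non-tight output by a fixed tight one, which exists by Step 3, and returns the corresponding $\hat\sigma$. Adding $\mathbf 1_c-\mathbf 1_{c'}$ to $\xi$ adds $\delta_c-\delta_{c'}$ to $z$. It therefore changes output probabilities by a factor at most $e^{2\varepsilon}$.

If $\xi$ is small, then $\|z\|\le Nw_L/2$. So the input is nonnegative, and no non-tight multiset is cheaper than a tight one. The cost of a tight $\sigma$ is a constant minus $\langle\sigma,z\rangle_w=\langle\sigma,\xi\rangle_w$. The excess of $\widetilde M$ is therefore at least
$$Z=\max_{\sigma\text{ tight}}\langle\sigma,\xi\rangle_w-\langle\hat\sigma,\xi\rangle_w.$$
For every $\xi$, we have $0\le Z\le2R$.

**Step 3: a local formula for $Z$.** A *median* of a finite list is a number with at most half of the list strictly above it and at most half strictly below. Every number is a median of the empty list.

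For odd $u$, define the *price* $g_u=w_u\xi_u+t_u$. Here $t_v$, for any node $v$, is the midpoint of the interval of medians of the prices of its odd children. If $v$ has no odd children, $t_v=0$. Let $\Delta_u=g_u-t_{\mathrm{parent}(u)}$.

For tight $\sigma$ and internal $v$, the value $\sigma(v)$ is the sum of $\sigma(u)$ over the odd children $u$ of $v$. Telescoping gives $\langle\sigma,\xi\rangle_w=\sum_{u\text{ odd}}\sigma(u)\Delta_u$. Because each $t_v$ is a median, a tight $\sigma$ can be built from the root down that agrees with the sign of every nonzero $\Delta_u$. Hence
$$Z=\sum_{u\text{ odd}}\big(|\Delta_u|-\hat\sigma(u)\Delta_u\big).\tag{10}$$

Call $e=(u,u')$ *critical* if both nodes are odd and the prices of their other odd siblings have a median $t$ with
$$g_u-t\in[s_e/4,s_e/2],\qquad t-g_{u'}\in[s_e/4,s_e/2].$$
Then $t$ is also a median when $u$ and $u'$ are included. No price lies strictly inside the interval of medians, so $\Delta_u\ge s_e/8$ and $\Delta_{u'}\le-s_e/8$.

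Say that a call *marks* $e$ if $\hat\sigma(u)=1$ and $\hat\sigma(u')=-1$. Say that it *errs* on $e$ if $e$ is critical and unmarked, or if $e$ is marked and $g_u-g_{u'}<-s_e$. In either case, $u$ and $u'$ contribute at least $s_e/4$ to (10).

**Step 4: the experiment.** Draw $\xi_v\sim\mathrm{Lap}(A/\beta_v)$ independently. For $j=1,\dots,J$, draw an independent copy $\zeta^j$ of $\xi$ and an independent uniform even subset $O_j\subseteq B$. Make a call on $(O_j,\xi+\zeta^j)$. In each call,
$$\mathbb ER^2=4A^2H\sum_v\frac{w_v}{\beta_v^2}\le\frac{HS^2L}{\varepsilon^2}\le\frac{H^4}{\varepsilon^2}.$$
By (6) and Step 3,
$$\sum_e\omega_e\,\mathbb P(\text{some call errs on }e)\le\frac{1204\,JK\varepsilon\mathcal E}{S^2}.\tag{11}$$

**Step 5: each pair is critical in some call with probability at least $p_0$.** Fix $e=(u,u')$ and one call, and write $s=s_e$. The parent of $e$ misses a leaf of $B$, so $O$ restricted to the parent is a uniformly random subset. Its children are therefore independently odd with probability $1/2$, and their (parity, price) pairs are independent. Given $O$, each price has a symmetric distribution.

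Given $O$, we claim that $g_v$ and $g_v-w_v\zeta_v$ have $L^4$ norm at most $30As_v$, for every odd $v$. The noise at $v$ contributes at most $2\cdot24^{1/4}As_v\le4.5As_v$. The fourth power of the median of an odd-length list is at most twice the average fourth power. By induction, $t_v$ contributes at most $2^{1/4}\cdot30As_v/\sqrt2\le25.5As_v$. This proves the claim.

Put $h=1800As$. Let $G$ be the event that all of the following hold:

- $u$ and $u'$ are odd;
- $|g_u-w_u\zeta_u|\le h$ and $|g_{u'}-w_{u'}\zeta_{u'}|\le h$;
- the prices of the other odd siblings have a median in $[-h,h]$.

Since $s_u\le20s$, Markov's inequality shows that the first two conditions hold with probability at least $(40/81)^2$. The third is independent of them.

Suppose there are $b'$ other siblings. If $b'<100$, all are even with probability at least $2^{-100}$. Otherwise, give each a score: $1$ if it is odd with price above $h$, $-1$ if it is odd with price at most $h$, and $0$ if it is even. By symmetry, every score has nonpositive mean.

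By Step 1, at least half of these siblings have $s_v\le s$, and their scores have mean at most $-0.4$. By Hoeffding's inequality, the total score is positive with probability at most $e^{-b'/50}\le e^{-2}$. The same holds for prices below $-h$. If neither total is positive, some median lies in $[-h,h]$. In both cases, $\mathbb P(G)\ge4p_0$.

The event $G$ does not involve $\zeta_u$ or $\zeta_{u'}$. Condition on all other variables, and suppose $G$ holds. Then $e$ is critical whenever $w_u\zeta_u$ and $w_{u'}\zeta_{u'}$ fall in two given intervals of length $s/4$ inside $[-2h-s,2h+s]$. These are independent Laplace variables with scales in $[As,20As]$. So this happens with probability at least some $p_1>0$ that depends only on $A$.

With probability at least $2p_0$ over $\xi$, we have $\mathbb P(G\mid\xi)\ge2p_0$. The calls are independent given $\xi$. With $J=\lceil1/(2p_0p_1)\rceil$, the pair is critical in some call with probability at least $2p_0(1-1/e)\ge p_0$.

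**Step 6: applying Lemma 5.** Condition on the transcript $(O_j,\zeta^j,\hat\sigma^j)_{j\le J}$. By Bayes' rule, the posterior density of $\xi$ satisfies the hypothesis of Lemma 5 with
$$\varepsilon'=2J\varepsilon+2K\varepsilon/A.$$
The first term comes from the calls and the second from the prior.

Let $g^j$ denote the prices in call $j$, viewed as functions of $\xi$. Define
$$Q_e(\xi)=\min_{j:\text{ call }j\text{ marks }e}\frac{g^j_u-g^j_{u'}}{w_u}.$$
If no call marks $e$, put $Q_e(\xi)=\xi_u-\xi_{u'}$.

By induction from the leaves, adding $\mathbf 1_c$ raises $g^j_v$ by an amount in $[w_v,2w_v]$ if $c\in v$, and leaves it unchanged otherwise. So (7) holds. If $e$ is critical in some call and no call errs on $e$, then $|w_uQ_e|\le s_e$, which means $\beta_e|Q_e|\le1$.

Apply Lemma 5, average over transcripts, and divide by $K\varepsilon$. By Step 1, Step 5 and (11),
$$\frac{p_0}{50}-\frac{1204\,JK\varepsilon\mathcal E}{S^2}\le\frac8{\kappa^2}\Big(\frac JK+\frac1A\Big)\le\frac{p_0}{100}.$$
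Hence $S^2\lesssim\varepsilon\mathcal E$. ∎

### C.4 Groups that deserve one output point

A *group* $\mathcal B$ is a nonempty set of siblings, called its members. Let $w_{\mathcal B}$ be their common edge weight, and let $V(\mathcal B)$ consist of the members and their descendants. With independent standard Gaussians $G_v$, define
$$\Gamma(\mathcal B)=\mathbb E\max_{c\text{ leaf of }\mathcal B}\ \sum_{v\in V(\mathcal B),\,v\ni c}\sqrt{w_v}\,G_v.$$
Note that $\Gamma(\mathcal B)\le |V|\le H$.

**Proposition 7.** *If $\mathcal B_1,\dots,\mathcal B_j$ have disjoint leaf sets and $j\le m$, then $\sum_i\Gamma(\mathcal B_i)^2\lesssim\varepsilon\mathcal E$.*

*Proof.* Replacing a one-member group by the children of that member preserves $\Gamma$, and a single leaf has $\Gamma=0$. We may thus assume that every group has at least two members. Write $\Gamma_i=\Gamma(\mathcal B_i)>0$, and put
$$\lambda_i=\frac{16\varepsilon^2}{\Gamma_i^2},\qquad\theta_i=\frac{2\varepsilon}{\lambda_i}+2w_{\mathcal B_i}\le\frac{H^2}\varepsilon\le\frac NH.$$

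**Step 1: reducing to $j$ output points.** Given an input of total mass $Nj$, add $N(m-j)$ records at a fixed leaf $c_0$ and run $\widetilde M$. While fewer than $m-j$ output points are at $c_0$, move the nearest other output point there. Finally, delete $m-j$ points at $c_0$.

On a nonnegative input, each move saves $Nw_v$ at every node on the path from $c_0$ to just below the common ancestor. It loses at most the same total on the other side. So we obtain a size-$j$ mechanism with both properties of Lemma 4.

**Step 2: balancing the leaves of a subtree.** For every $u\in V$, there are a probability measure $\pi_u$ on its leaves and a number $\rho_u\in[w_u,2w_u-w_L]$ such that
$$\sum_{v\ni c,\ v\text{ at or below }u}w_v\pi_u(v)=\rho_u\quad\text{for all }c\in u.$$
At a leaf, take $\rho_u=w_u$. Otherwise, split the mass among the children $u'$ in proportion to $1/\rho_{u'}$. This gives $\rho_u=w_u+(\sum_{u'}1/\rho_{u'})^{-1}$. Each child receives at least half of an equal share, so $\pi_u(c)\ge1/H$.

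**Step 3: balancing the groups.** The *skeleton* consists of the strict ancestors of all members. For a skeleton node $v$, let $j(v)$ count the groups below it.

Raise a level $P$ continuously from zero. Until group $i$ is frozen, each of its members $u$ carries the measure $(P-\theta_i)_+\pi_u/\rho_u$. A skeleton node becomes *full* when its mass reaches $Nj(v)$, and all groups below it are then frozen. Let $P_i$ be the level at which group $i$ freezes, and let $x^0$ be the final measure. By construction, $x^0(v)\le Nj(v)$ on the skeleton.

Suppose that all groups below $v$ are frozen and no strict ancestor of $v$ is full. Then the maximal full nodes at or below $v$ partition those groups, so $v$ is full. In particular, the root is full at the end, and $x^0$ has total mass $Nj$.

We claim that
$$2N/H\le P_i\le Nw_{\mathcal B_i}-N/H.\tag{12}$$
When group $i$ freezes, some node has mass at least $N$, while the total mass is at most $kP_i/w_L$. This gives the first inequality.

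For the second, let $v$ be the parent of the members of $\mathcal B_i$. No group below $v$ freezes later than $\mathcal B_i$. Those that freeze earlier are partitioned by full nodes, so their average mass is $N$. Hence some group below $v$ that freezes at level $P_i$ has mass at most $N$. It has two members with $\rho_u\le2w_{\mathcal B_i}-w_L$, so
$$\frac{2(P_i-N/H)}{2w_{\mathcal B_i}-w_L}\le N.$$
Since $w_L\ge4/H$, (12) follows. Consequently, every leaf of a group has mass at least $N/(2H^2)$, and every member has mass at most $N-N/H$.

Let $P(v)$ be the largest freezing level below the skeleton node $v$. For nonroot $v$, put $\eta_v=P(\mathrm{parent}(v))-P(v)$. By (12), $0\le\eta_v\le Nw_v$. If $\eta_v>0$, no strict ancestor of $v$ is full at level $P(v)$, so $v$ is full. For every leaf $c$, the quantity
$$P(\mathrm{root})-\sum_{v\ni c,\ v\text{ nonroot skeleton}}\eta_v\tag{13}$$
is nonnegative. It equals $P_i$ if $c$ is a leaf of $\mathcal B_i$.

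**Step 4: the perturbed instance.** For $v\in V(\mathcal B_i)$, draw $\xi_v\sim\mathcal N(0,1/(\lambda_iw_v))$ independently. Then $\mathbb ER^2\le H^4/\varepsilon^2$. Within each group, project $\xi$ orthogonally onto the zero-sum vectors on that group's leaves. Call the result $z$, and let $\hat a$ be the output on $x=x^0+z$. Skeleton masses are unchanged.

For a leaf $c$ of $\mathcal B_i$, put
$$X_c=\sum_{v\in V(\mathcal B_i),\,v\ni c}w_vz(v),\qquad Y_c=X_c-\theta_i.$$
For all other leaves, put $Y_c=0$.

Suppose $\xi$ is small. Then $|z(v)|\le N/(2H^2)$, so $x\ge0$ and $x(v)\le N$ at all nodes of the groups. The cost of a size-$j$ multiset $a$ is a constant minus twice its *overlap* $\sum_vw_v\min\{x(v),Na(v)\}$. We bound the overlap in three parts.

- A nonroot skeleton node contributes at most $w_vx(v)-\eta_v(j(v)-a(v))$, by the properties of $\eta_v$.
- A node of a group contributes at most $w_vx(v)a(v)$. By Step 2, these terms sum to $\sum_i\sum_{c\text{ leaf of }\mathcal B_i}a_c(P_i+Y_c)$.
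- All other nodes have $x(v)=0$ and contribute nothing.

By (13), the second part is at most $jP(\mathrm{root})-\sum_v\eta_va(v)+\sum_ca_cY_c$. The terms $\eta_va(v)$ cancel. So the overlap is at most $\sum_ca_cY_c$ plus a quantity independent of $a$. Equality holds when $a$ has exactly one point in each group. The excess is therefore at least
$$Z=2\Big(\sum_i\max_{c\text{ leaf of }\mathcal B_i}Y_c-\sum_c\hat a_cY_c\Big).$$
Since $4j\le2k\le H$, we have $|Z|\le H(R+H^2/\varepsilon)$ for every $\xi$. Thus (6) applies.

**Step 5: privacy limits the gain.** Fix leaves $c,c'$ of $\mathcal B_i$, and let $h=\mathbf 1_c-\mathbf 1_{c'}$. Then $\langle h,\xi\rangle_w=X_c-X_{c'}$ and $\langle h,h\rangle_w\le4w_{\mathcal B_i}$. For $F(\xi)=\mathbb E[\hat a_c\mid\xi]$, privacy and the Gaussian shift formula give
$$e^{2\varepsilon}\,\mathbb EF(\xi)\ge\mathbb EF(\xi+h)=\mathbb E\Big[F(\xi)\,e^{\lambda_i(X_c-X_{c'})-\lambda_i\langle h,h\rangle_w/2}\Big].$$
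Jensen's inequality under the law tilted by $F$ yields
$$\mathbb E[\hat a_c(X_c-X_{c'})]\le\theta_i\,\mathbb E\hat a_c.$$
This is trivial if $\mathbb EF=0$.

Within group $i$, Step 2 gives $\sum_{c'}x^0_{c'}X_{c'}=(P_i-\theta_i)\sum_{c'}z_{c'}=0$. Averaging over $c'$ with weights proportional to $x^0_{c'}$ therefore gives $\mathbb E[\hat a_cY_c]\le0$.

The same averaging shows that $X_c$ differs from $\sum_{v\in V(\mathcal B_i),\,v\ni c}w_v\xi_v$ by a mean-zero variable that is common to the group. So $\mathbb E\max_cX_c=\Gamma_i/\sqrt{\lambda_i}=\Gamma_i^2/(4\varepsilon)$. By (5), $\sum_iw_{\mathcal B_i}\le\tau$. Altogether,
$$301\mathcal E\ge\mathbb EZ\ge\sum_i\frac{\Gamma_i^2}{4\varepsilon}-4\tau.$$
Since $\tau\le60\mathcal E$, the proposition follows. ∎

### C.5 Combining the two constructions

**Lemma 8.** *For probability measures $\mu',\nu'$ with full support on the leaves of a group $\mathcal B$,*
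$$\sum_{v\in V(\mathcal B)}\sqrt{w_v\mu'(v)\varphi(\nu'(v))}\lesssim\Gamma(\mathcal B)+\sqrt{w_{\mathcal B}}.$$

*Proof.* Let $\pi=(\mu'+\nu')/2$ and $q_u=\pi(u)/\pi(\mathrm{parent}(u))$. The term of $v$ is at most $2\pi(v)\sqrt{w_v\log(e/\pi(v))}$. Moreover,
$$\sqrt{\log(e/\pi(v))}\le1+\sum_{u\in V(\mathcal B)\text{ at or above }v}\sqrt{\log(1/q_u)}.$$
Since the weights halve, $\sum_{v\text{ at or below }u}\pi(v)\sqrt{w_v}\le4\pi(u)\sqrt{w_u}$. So the sum in the lemma is at most
$$8\sqrt{w_{\mathcal B}}+8\sum_{u\in V(\mathcal B)}\pi(u)\sqrt{w_u\log(1/q_u)}.\tag{14}$$

Let $\Psi$ be the standard normal distribution function. Starting with a choice among the members, descend by always taking the node $u$ that maximizes $\Psi(G_u)^{1/q_u}$. This variable has distribution function $t^{q_u}$ on $[0,1]$. So $u$ beats its siblings with probability $q_u$, and given that it does, $G_u$ has distribution function $\Psi^{1/q_u}$.

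That law dominates the maximum of $\lfloor1/q_u\rfloor$ independent standard normals. Its mean is therefore at least a positive universal constant times $\sqrt{\log(1/q_u)}-1$. The descent visits $u$ with probability $\pi(u)$, and the expected value of its path is at most $\Gamma(\mathcal B)$. Hence (14) is $\lesssim\Gamma(\mathcal B)+\sqrt{w_{\mathcal B}}$. ∎

**Proof of the lower bound in Theorem 2.** Let $(\mu,\nu)$ attain (2). Call a node *heavy* if $m\nu(v)\ge1$, and *light* otherwise. There are at most $m$ minimal heavy nodes. Let $B$ contain one leaf from each. Every nonroot heavy node lies in $V_B$, so heavy nodes contribute at most $S_B$ to the sum in (2).

At each heavy node, partition its light children into groups with $f_{\mathcal B}:=m\nu(\mathcal B)\in[1,2)$ and at most one leftover group with $f_{\mathcal B}<1$. The sets $V(\mathcal B)$ partition the light nodes. There are at most $m$ groups of the first kind, and each leftover group can be charged to its heavy parent. By (5), $\sum_{\mathcal B}w_{\mathcal B}\le3\tau$.

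For $f>0$ and $t\in[0,1]$, we have $\varphi(ft)\le f\varphi(t)+t$. This follows from concavity if $f\ge1$, and from $f\log(1/f)\le1$ otherwise. Let $\mu'$ and $\nu'$ be $\mu$ and $\nu$ conditioned on the leaves of $\mathcal B$. Cauchy–Schwarz on each level gives $\sum_{v\in V(\mathcal B)}\sqrt{w_v\mu'(v)\nu'(v)}\le4\sqrt{w_{\mathcal B}}$. With Lemma 8, the contribution of $V(\mathcal B)$ to the sum in (2) is therefore
$$\lesssim\sqrt{\mu(\mathcal B)}\Big(\sqrt{f_{\mathcal B}}\,\Gamma(\mathcal B)+\sqrt{w_{\mathcal B}}\Big).$$

Cauchy–Schwarz over the groups now gives
$$\Lambda_m(T)\lesssim S_B^2+\sum_{\mathcal B}f_{\mathcal B}\Gamma(\mathcal B)^2+\tau.$$
Since $f_{\mathcal B}<2$ and $\sum_{\mathcal B}f_{\mathcal B}\le m$, the middle term is at most twice the sum of the $m$ largest values of $\Gamma(\mathcal B)^2$. Proposition 6, Proposition 7 and (5) bound the three terms by $O(\varepsilon\mathcal E)$. ∎

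## D DETAILS OF THE EXAMPLES

**The star.** Here $L=1$, and Corollary 3 gives $\Lambda_m=r\log(ek/r)$. Also $\tau_m=\Theta(r)$.

**The binary tree.** Let $k=2m=2^L$. Each level has $w_\ell K_\ell=2$, so $\Lambda_m=\Theta(L^2)$ and $\tau_m=\Theta(L)$.

Tree-EM chooses $a$ with probability proportional to $\exp(-\varepsilon\|x-Na\|/(2D_T))$, where $D_T\ge2$ is the diameter. Let $\varepsilon\le1$ and $t=\lceil1/(\varepsilon w_L)\rceil$. In each pair of sibling leaves, place $N/2+t$ and $N/2-t$ records.

As $n\to\infty$ through multiples of $2m$, every output that does not have one point per pair has excess tending to infinity. The total probability of these outputs thus tends to zero. Given one point per pair, the choices are independent. Choosing the lighter leaf costs an extra $4w_Lt\in[4/\varepsilon,8/\varepsilon]$, so it happens with probability at least $1/(1+e^2)$. The excess error is therefore $\Omega(m/(n\varepsilon))$.

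**Uneven branching.** For $L\ge3$, give the root $L-1$ branches. Branch $i$ is a path down to level $i$, where it splits into $2^i$ paths that continue to level $L$. Take $m=k=2^L-2$. Every level has $w_\ell K_\ell=\Omega(1)$ and $K_\ell\le 2^\ell+L$, so (1) is $\Theta(L^2/(n\varepsilon))$.

Suppose branch $i$ has $\mu$-mass $\mu_i$. Its levels up to $i$ contribute $O(\sqrt{\mu_i})$ to the sum in (2). Each level $\ell>i$ contributes at most $\sqrt{2^{1-\ell+i}\mu_i}$, and these terms also sum to $O(\sqrt{\mu_i})$. By Cauchy–Schwarz, $\Lambda_m=O(L)$.

Conversely, take $\nu$ uniform and let $\mu$ give equal mass to the branches. The first level alone shows that $\Lambda_m\ge L-1$.
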